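# Neural Fisher Discriminant Analysis Beyond General Position: Quadratically Many Random Activation Patterns Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Fisher Discriminant Analysis (NFDA) finds an optimal two-layer ReLU embedding by lifting the data with every activation pattern. There can be exponentially many patterns, and only a few are kept in practice. We ask whether some direction in the space of embeddings can be carried by an exponentially small share of them. We prove that it cannot. For any $n$ pairwise non-parallel samples in any dimension, every direction is carried by at least a $c/n$ fraction of the patterns, where $c>0$ is an absolute constant. This order is optimal, and neither general position nor separation is assumed. It follows that $O(n^2)$ uniformly random patterns attain the exact NFDA optimum. It also follows that at width $O(n^2)$ most non-empty activation regions of a two-layer network have a full-rank Jacobian. The proof uses deletion and restriction to reach highly structured configurations, which we control with the Szemerédi–Trotter theorem. We also give dimension-free bounds on the spectrum of the lifted Gram matrix.

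## 1. Introduction

In this work, we study how the expressive power of NFDA is spread over its activation patterns. NFDA was introduced by Bartan & Pilanci (2022). For ReLU networks, it applies Fisher's linear discriminant to the lifted data $\bar X=[D_1X\ \cdots\ D_PX]$, where $D_1,\dots,D_P$ are the distinct activation patterns of the data matrix $X$. The optimality proof uses all $P$ patterns, while the experiments keep at most one hundred. The method's ridge regularizer gives every distinct pattern the same weight, whatever the size of its cone in weight space.

This suggests a counting question. Given a nonzero $v\in\mathbb R^n$, *what fraction of the patterns must satisfy $v^TD_jX\ne0$?* If this fraction could be exponentially small, then almost every polynomial-size set of patterns would miss the direction $v$.

For data in general position the question is easy, because the activation of any one sample can be flipped on its own in a sizable share of the patterns. Binary, quantized and sparse datasets are typically not in general position. For such data that share can be exponentially small (Section 5.2).

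We show that the worst-case answer over all datasets is nevertheless $\Theta(1/n)$. We then derive consequences for subsampled NFDA, for the loss landscape of ReLU networks, and for regularized NFDA.

### 1.1. Related Work

Lifting by activation patterns is due to Pilanci & Ergen (2020), and the conversion back to ReLU weights is due to Mishkin et al. (2022). Dwaraknath et al. (2023) showed that weighting the patterns by their Gaussian measure gives the neural tangent kernel. This kernel is positive definite for non-parallel samples (Du et al., 2019). Quantitative bounds depend on the separation of the samples (Oymak & Soltanolkotabi, 2020; Karhadkar et al., 2024b), as they must (Section 5.1). See also Becchetti et al. (2026) on rank lifting by random hyperplanes.

The closest work is that of Karhadkar et al. (2024a), who also weight activation regions equally. They prove that most non-empty regions have a full-rank Jacobian in two cases: generic data with $d\ge n$, and one-dimensional inputs at width $O(n\log n)$. We cover every dimension and every degeneracy at width $O(n^2)$. We know of no earlier bound in this generality that is polynomial in $n$ uniformly in $d$.

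The functions we study have degree one in the ring of Varchenko & Gelfand (1987). Our tools are region counting (Zaslavsky, 1975; 1977), the face bound of Fukuda et al. (1991), and the incidence theorems of Szemerédi & Trotter (1983) and Beck (1983). The halving step in Section 4 is adapted from Wigderson & Yehudayoff (2012).

### 1.2. Notation

The rows of $X\in\mathbb R^{n\times d}$ are the samples $x_1,\dots,x_n$, which belong to $K$ non-empty classes. We assume only that the samples are nonzero and pairwise non-parallel. This holds for any distinct samples once a constant feature is appended. We write $\circ$ for the entrywise product. All constants, including those hidden in $O(\cdot)$, are absolute.

## 2. Preliminaries

### 2.1. NFDA for ReLU Activation

The hyperplanes $x_i^\perp$ cut $\mathbb R^d$ into $P$ open cones, called *chambers*. The chamber containing $h$ has sign vector $T=\operatorname{sign}(Xh)$ and *pattern*
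$$D=\operatorname{Diag}(\mathbb 1[Xh\ge0])=\tfrac12\big(I+\operatorname{Diag}(T)\big).$$
When a constant feature is present, vectors $h$ on the hyperplanes give no additional patterns.

NFDA maximizes $\det(S_B)/\det(S_W)$ over the embeddings $\bar XW\in\mathbb R^{n\times(K-1)}$. Here $S_B$ and $S_W$ are the between-class and within-class scatter matrices of the embedded samples. An embedding that collapses the classes to $K$ affinely independent points has $S_W=0$ and $\det(S_B)>0$. Its objective value is $+\infty$, so it is optimal.

### 2.2. Configurations and Their Chambers

A *configuration* $M$ is a finite set of nonzero, pairwise non-parallel real vectors. Its rank is the dimension of its span, and $r(M)$ denotes its number of chambers. We use projective language: the vectors are *points*, and subspaces of dimension two and three are *lines* and *planes*.

Let $B$ be a linearly independent set. The points of $M$ outside $\operatorname{span}(B)$ fall into *groups* under proportionality modulo $\operatorname{span}(B)$. Choosing one representative per group gives a configuration $M/B$ in the quotient space.

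For $e\in M$, the chambers of $M/e$ are the cells into which the other hyperplanes cut $e^\perp$. We call them *walls*. Each one splits a chamber of $M\setminus e$, so
$$r(M)=r(M\setminus e)+r(M/e).\tag{1}$$

For $a\in\mathbb R^M$, the function
$$f_a(h)=\sum_i a_i\operatorname{sign}(x_i^Th)$$
is constant on chambers. Its restriction to $B^\perp$ is $f_{a/B}$, where $a/B$ has one entry per group. If each $x_i$ in a group is congruent to $\gamma_i$ times the representative, this entry is $\sum_i\operatorname{sign}(\gamma_i)a_i$.

## 3. Activation Patterns of Arbitrary Datasets

### 3.1. The Share of Patterns That Carry a Direction

Theorem 3.1 is our main result.

**Theorem 3.1** (No direction is rare)**.** *There is an absolute constant $c>0$ such that, for every dataset:*

1. *For every nonzero $a\in\mathbb R^n$, at least $2cP/n$ chambers satisfy $a^TT\neq0$.*
2. *For every nonzero $v\in\mathbb R^n$, at least $cP/n$ patterns satisfy $v^TD_jX\ne0$.*

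*For every $n\geq3$, there are a dataset and a nonzero $v$ with exactly $2P/n$ such patterns.*

We outline the three steps of the proof here. The details are in the appendix.

**Reduction:** Let $S$ be the support of $a$. For $e\notin S$, the number of chambers on which $f_a\neq0$ obeys the recursion (1). We can therefore use induction unless $f_a$ vanishes identically on $e^\perp$ for every $e\notin S$. In that case, every line joining a point outside $S$ to a point of $S$ contains a second point of $S$.

**Lower bound on the support:** In the arrangement of $S$ alone, $f_a$ cannot vanish on two adjacent chambers. Counting walls shows that it is nonzero on at least $r(S)/\rho$ chambers, where $\rho$ is the rank.

**Upper bound on the other chambers:** When $\rho\ge3$, the collinearities above force $r(M)=O(r(S))$. We prove this for $\rho=3$ by incidence geometry, and extend it to all ranks with a uniform constant. Rank two is handled directly and gives the extremal order $1/n$.

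### 3.2. NFDA with Uniformly Sampled Patterns

**Algorithm 1** NFDA with uniformly sampled patterns

> **Input:** Dataset $X$, class labels, number of patterns $P'$
>
> 1. Draw $P'$ independent uniform chambers, with interior points $h_j$ and patterns $D_j$.
> 2. Form $\bar X'=[D_1X\ \cdots\ D_{P'}X]$.
> 3. Solve $\bar X'W=Y$, where the columns of $Y$ are the indicator vectors of $K-1$ classes. Let $w_{j,k}\in\mathbb R^d$ be the blocks of $W$.
> 4. Choose $\tau>0$ so that every $w_{j,k}+\tau h_j$ lies in the chamber of $h_j$.
>
> **Output:** Neurons $(w_{j,k}+\tau h_j,\ e_k)$ and $(\tau h_j,\ -e_k)$ for all $j,k$

**Theorem 3.2** (Quadratically many patterns suffice)**.** *Let $0<\delta<1$ and*
$$P'\ge\frac nc\Big(2n+8\log\frac1\delta\Big).\tag{2}$$
*With probability at least $1-\delta$, the matrix $\bar X'$ has rank $n$. In that event, the sampled patterns generate every embedding of the training set, and Algorithm 1 returns an optimal NFDA network.*

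A single spanning set of patterns is easy to construct by sweeping $h$ along a generic line. Theorem 3.2 says that almost every choice spans, which is the statement needed for the loss landscape.

**Corollary 3.3** (Activation regions)**.** *Consider a scalar-output two-layer ReLU network with fixed nonzero output weights, whose width $P'$ satisfies (2). In all but a $\delta$ fraction of its non-empty open activation regions, the Jacobian with respect to the first layer has rank $n$. In those regions, every critical point of the squared loss is a global minimum, for any targets.*

Step 1 can be implemented using (1). With probability $r(M\setminus e)/r(M)$, recursively draw a chamber of $M\setminus e$, and take its positive part if $e^\perp$ splits it. Otherwise, recursively draw a chamber of $M/e$ and take the chamber on its negative side. The result is uniform.

For rational data, the required counts admit a fully polynomial randomized approximation scheme (arXiv:2612.28979). Using relative error $\varepsilon/n$ and failure probability $\varepsilon/n$ at each level gives a polynomial-time sampler with total variation error $O(\varepsilon)$. None of our proofs depends on this scheme.

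## 4. Conditioning of the Lifted Problem

Regularized NFDA adds $\beta I$ to the lifted within-class scatter. Its behavior depends on the Gram matrix $G=\bar X\bar X^T$ of all $P$ patterns. For unit-norm samples, $G/P$ has trace $n/2$.

**Theorem 4.1** (Spectrum of the lifted Gram matrix)**.** *For every dataset of unit-norm samples,*
$$\det(G/P)^{1/n}\ge\frac{c}{2n^2},\qquad\lambda_{\min}(G/P)\ge\frac1{4n\,(2n)^{3\log_2n}}.$$

The first bound follows from Theorem 3.1. For the second, we write $\sum_T(a^TT)^2$ as a sum of terms $\|a/B\|^2$. We then show that removing at most $\log_2n$ elements from $B$ undoes most of the cancellation in $a/B$.

To interpret the result, consider binary labels $y\in\{0,1\}^n$. Some $w$ satisfies $\bar Xw=y$ and $\|w\|^2\le n/\lambda_{\min}(G)$. Its within-class variance is zero, so its regularized Fisher ratio is at least $\lambda_{\min}(G)/(\beta n)$. The regularized maximizer does at least as well. Hence its ratio of within-class variance to squared mean difference is at most $(\beta/P)\,n^{O(\log n)}$, however close together the samples are.

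## 5. Examples

### 5.1. Points on a Line

Take $x_i=(i,1)$. The patterns are the $2n$ prefixes and suffixes of $\{1,\dots,n\}$. Let $v$ equal $(1,-2,1)$ on three consecutive samples and zero elsewhere. Since $v^TX=0$, we have $v^TD_jX\neq0$ exactly for the four patterns that split this triple. This proves the last statement of Theorem 3.1.

There are $\lfloor n/3\rfloor$ disjoint triples, and a pattern splits at most one of them. By the coupon collector bound, rank $n$ requires $\Omega(n\log n)$ independent uniform draws.

Now move the three samples of one triple close together. The set of patterns is unchanged, but the probability that a Gaussian $h$ splits the triple tends to zero. Thus no bound in terms of $n$ and $d$ holds for independent Gaussian draws.

### 5.2. Binary Data

Take the $2d-1$ binary samples $e_1$, $e_l$ and $e_l+e_1$ for $l=2,\dots,d$. Given the sign of $h_1$, each $h_l$ lies in one of three intervals, so $P=2\cdot3^{d-1}$. The hyperplane $e_1^\perp$ carries only $2^{d-1}$ walls. The first sample can therefore be flipped on its own in only a $(2/3)^{d-1}$ fraction of the patterns.

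The same construction can be attached to every sample of any dataset, using new coordinates. Single flips therefore cannot prove Theorem 3.1.

## 6. Conclusion

We have determined, up to an absolute constant, the smallest share of activation patterns that can carry a direction in the space of embeddings. It is $\Theta(1/n)$ over all datasets and dimensions. Consequently, almost every choice of $O(n^2)$ patterns solves NFDA exactly.

Two related questions remain open. The worst-case number of independent uniform draws lies between the orders $n\log n$ and $n^2$. Our bound on the smallest eigenvalue is quasi-polynomial, and we have not proved a polynomial one.

## A. Proofs

### A.1. Counting Chambers and Walls

Order the points of $M$. An independent set $B=\{b_1<\dots<b_k\}$ is a *no-broken-circuit (NBC) set* if each $b_l$ is the least point of $M$ in $\operatorname{span}(b_l,\dots,b_k)$. Subsets of NBC sets are NBC. We use the following classical fact (Zaslavsky, 1975; 1977; Björner, 1992).

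**Fact A.1.** *For an open convex set $U$, the number of chambers meeting $U$ equals the number of NBC sets $B$ with $B^\perp\cap U\ne\emptyset$. In particular, there are $r(M)$ NBC sets.*

Adding or removing the least point of $M$ preserves the NBC property. Hence exactly half of the NBC sets contain that point.

The next lemma is also known (Fukuda et al., 1991). We include a proof in our normalization.

**Lemma A.2.** *If $M$ has rank $\rho\ge2$, then its number of walls $w(M)=\sum_{e\in M}r(M/e)$ satisfies*
$$\tfrac\rho2\,r(M)\le w(M)\le(\rho-1)\,r(M).$$

*Proof.* A chamber is cut out by the inequalities of its walls, and the largest subspace in its closure is $M^\perp$. It therefore has at least $\rho$ walls. Each wall borders two chambers, which gives the lower bound.

For $\rho=2$, we have $w(M)=r(M)=2|M|$. For $\rho\ge3$, we use induction on $|M|$. Adding $e$ to $M\setminus e$ creates $r(M/e)$ walls on $e^\perp$ and splits some old walls in two. The split walls meet $e^\perp$ in distinct walls of $M/e$. Both $M\setminus e$ and $M/e$ have rank at least two, so
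$$\begin{aligned}w(M)&\le w(M\setminus e)+r(M/e)+w(M/e)\\&\le(\rho-1)\,r(M\setminus e)+r(M/e)+(\rho-2)\,r(M/e).\end{aligned}$$
By (1), the last expression equals $(\rho-1)r(M)$. □

### A.2. Paired Configurations

Let $\emptyset\ne S\subseteq M$ and $N=M\setminus S$. We call $(M,S)$ *paired* if every line joining a point of $N$ to a point of $S$ contains at least two points of $S$. Then $S$ and $M$ have the same span.

Let $\phi_\rho$ be the supremum of $r(M)/r(S)$ over paired configurations of rank $\rho$. Our goal is to bound $\phi_\rho$ uniformly over $\rho\geq3$.

We use two theorems about finite sets in the real projective plane.

- **Szemerédi & Trotter (1983).** There is a constant $A$ such that $p$ points and $q$ lines have at most $A(p^{2/3}q^{2/3}+p+q)$ incidences. Moreover, for $s\ge2$, at most $A(m^2/s^3+m/s)$ lines contain at least $s$ of $m$ given points.
- **Beck (1983).** If the largest collinear subset of $m$ points has size $m-m'$, then the points determine $\Omega(mm')$ lines.

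**Lemma A.3.** $\phi_3<\infty$.

*Proof.* Let $m=|S|$ and $\kappa=|N|$. Let $L$ be a line containing the largest number of points of $S$, and put $m'=|S\setminus L|\ge1$. We first show that $\kappa=O(m')$.

*Case $m'<m/2$.* Suppose some $b\in N$ lies off $L$. The $m-m'$ lines joining $b$ to $S\cap L$ each contain a point of $S\setminus L$, and these points are distinct. This contradicts $m'<m-m'$, so $N\subset L$.

Now fix $x\in S\setminus L$. The $\kappa$ lines joining $x$ to $N$ each contain a further point of $S\setminus L$. Hence $\kappa\le m'-1$.

*Case $m'\ge m/2$.* Every line contains at most $m/2$ points of $S$. Put $\varepsilon=1/(16A)$. Call a line *heavy* if it contains at least $\max(2,\varepsilon m)$ points of $S$. By Szemerédi–Trotter there are $O(1)$ heavy lines, so only $O(1)$ points lie on two of them. Remove these points from $N$, and let $\kappa'$ points remain.

For each remaining $b$, the lines through $b$ that meet $S$ partition $S$ into parts of size at least two. At most one of these lines is heavy, so the others cover at least $m/2$ points.

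Let $q_s$ be the number of lines containing between $s$ and $2s-1$ points of $S$. Summing over the powers of two with $2\le s\le\varepsilon m$ gives
$$\frac{\kappa'm}2\le\sum_s2sA\big(\kappa'^{2/3}q_s^{2/3}+\kappa'+q_s\big).$$
The middle terms total at most $4A\varepsilon m\kappa'=\kappa'm/4$. Since $q_s\le A(m^2/s^3+m/s)$, we also have
$$\sum_ssq_s^{2/3}=O\Big(\sum_s\big(m^{4/3}s^{-1}+m^{2/3}s^{1/3}\big)\Big)=O(m^{4/3}),\qquad\sum_ssq_s=O(m^2).$$
Thus $\kappa'm=O(\kappa'^{2/3}m^{4/3}+m^2)$, which implies $\kappa'=O(m)$. Hence $\kappa=O(m')$ in this case too.

Each line determined by $S$ is spanned by an NBC pair of $S$. Beck's theorem and Fact A.1 therefore give $r(S)=\Omega(mm')$. By (1), adding a point in rank three creates twice as many chambers as there are lines joining it to the earlier points. Consequently,
$$r(M)\le r(S)+2\kappa(m+\kappa)=r(S)+O(mm')=O(r(S)).\qquad\square$$

**Lemma A.4.** *If $(M,S)$ is paired and has rank at least three, then*
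$$\sum_{b\in N}r(S/b)\le16\phi_3\,r(S).$$

*Proof.* Order $S$, and let $g$ be its least point. For $b\in N$, order $S\cup\{b\}$ with $b$ last. By (1) and Fact A.1, exactly $r(S/b)$ of its NBC sets contain $b$.

Let $\Delta\ge2$ be the number of lines joining $b$ to $S$. Exactly $\Delta+1$ of these NBC sets have size at most two. At least $\Delta-1$ have size three, namely the sets $\{g,s,b\}$ where $s$ is the least point of such a line not containing $g$. Since $\Delta+1\le3(\Delta-1)$,
$$r(S/b)\le4\cdot\#\{\text{NBC sets of }S\cup\{b\}\text{ that contain }b\text{ and have size}\ge3\}.\tag{3}$$

We sort these sets by the plane $\Pi$ spanned by their last three points. Since $(M,S)$ is paired, $S\cap\Pi$ spans $\Pi$, and $(M\cap\Pi,S\cap\Pi)$ is paired.

Let $\omega(\Pi)$ count the sequences $s_1<\dots<s_k$ in $S$, with $k\geq0$, that are independent modulo $\Pi$ and in which each $s_l$ is the least point of $S$ in $\operatorname{span}(s_l,\dots,s_k,\Pi)$. An NBC set whose last three points span $\Pi$ consists of such a sequence and an NBC triple spanning $\Pi$. The two parts can be chosen independently. This holds for both $S$ and $S\cup\{b\}$.

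Let $t(\Pi)$ be the number of NBC triples of $S\cap\Pi$, and let $m=|S\cap\Pi|$. Counting the NBC sets that contain the least point of $S\cap\Pi$ gives
$$r(S\cap\Pi)=2\big(t(\Pi)+m\big).$$
Three independent points give eight chambers, and each further point adds at least four. Hence $r(S\cap\Pi)\ge4m-4$, so $t(\Pi)\ge m-2\ge m/3$. It follows that $r(S\cap\Pi)\le8t(\Pi)$.

For $b\in N\cap\Pi$, let $\Delta_\Pi(b)$ be the number of lines joining $b$ to $S\cap\Pi$. Exactly $\Delta_\Pi(b)-1$ NBC triples of $(S\cap\Pi)\cup\{b\}$ contain $b$. When the points of $N\cap\Pi$ are added one at a time, the point $b$ creates at least $2\Delta_\Pi(b)$ chambers. Therefore
$$\sum_{b\in N\cap\Pi}\Delta_\Pi(b)\le\tfrac12r(M\cap\Pi)\le\tfrac12\phi_3\,r(S\cap\Pi)\le4\phi_3\,t(\Pi).$$

Summing (3) over $b$ now gives
$$\sum_{b\in N}r(S/b)\le16\phi_3\sum_\Pi\omega(\Pi)\,t(\Pi).$$
The last sum counts NBC sets of $S$ of size at least three, so it is at most $r(S)$. □

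**Lemma A.5.** $\phi:=\sup_{\rho\ge3}\phi_\rho<\infty$.

*Proof.* Let $(M,S)$ be paired of rank $\rho\ge4$. For $x\in S$, every line joining $x$ to another point of $M$ contains another point of $S$. Thus $r(M/x)=r(S/x)$.

For $b\in N$, we claim that $(M/b,S/b)$ is paired. Let $b'$ represent a group containing no point of $S$, and let $x\in S$. Then $b,b',x$ are independent. The line through $b'$ and $x$ contains a second point $x'\in S$. This line does not contain $b$, so $b',x,x'$ remain distinct and collinear modulo $b$. This proves the claim, and gives $r(M/b)\le\phi_{\rho-1}r(S/b)$.

Lemmas A.2 and A.4 now give
$$\begin{aligned}\tfrac\rho2\,r(M)&\le\sum_{x\in S}r(S/x)+\sum_{b\in N}r(M/b)\\&\le(\rho-1)\,r(S)+16\phi_3\,\phi_{\rho-1}\,r(S).\end{aligned}$$
Hence
$$\phi_\rho\le2+\frac{32\phi_3}{\rho}\,\phi_{\rho-1}.$$
By Lemma A.3, every $\phi_\rho$ is finite. For $\rho\ge64\phi_3$ we have $\phi_\rho\le2+\phi_{\rho-1}/2$, so the sequence is bounded. □

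### A.3. Proofs for Section 3

*Proof of Theorem 3.1.* Let $Z(M,a)$ be the number of chambers of $M$ on which $f_a\ne0$. We prove by induction on $n=|M|$ that
$$Z(M,a)\ge\frac{r(M)}{\phi\,n}\qquad\text{for all }a\ne0.\tag{4}$$
Note that $\phi\ge1$. For $n=1$, we have $Z(M,a)=r(M)=2$. Now let $n\geq2$, and let $S$ be the support of $a$.

If $e\notin S$, then $f_a$ is constant on each chamber of $M\setminus e$. When $e^\perp$ splits such a chamber, the two halves and the wall between them carry the same value. Hence
$$Z(M,a)=Z(M\setminus e,a)+Z(M/e,a/e).$$
If $a/e\ne0$ for some $e\notin S$, then the induction hypothesis applies to both terms, and (1) gives (4).

Otherwise, $a/e=0$ for every $e\notin S$. A line through $e$ containing exactly one point $x_i$ of $S$ would give $a/e$ the nonzero entry $\pm a_i$. So $(M,S)$ is paired. Let $\rho\ge2$ be its rank.

Crossing a wall of $S$ changes $f_a$ by $\pm2a_i\neq0$. The chambers of $S$ on which $f_a=0$ therefore have disjoint sets of walls, each of size at least $\rho$. By Lemma A.2, there are at most $(\rho-1)r(S)/\rho$ such chambers. Every chamber of $S$ contains a chamber of $M$ with the same value of $f_a$, so
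$$Z(M,a)\ge r(S)/\rho.$$

If $\rho=2$, then $r(S)\ge4$ and $r(M)=2n$, which gives (4). If $\rho\ge3$, then Lemma A.5 gives $Z(M,a)\ge r(M)/(\phi\rho)$, and $\rho\le n$. This proves (4), and hence part 1 with $c=1/(2\phi)$.

For part 2, choose $u$ with $x_i^Tu\ne0$ for all $i$, and put $a_i=v_i\,x_i^Tu$. Opposite chambers have patterns $D$ and $I-D$, and
$$a^TT=v^TDXu-v^T(I-D)Xu.$$
Whenever $a^TT\ne0$, at least one of these two patterns has the required property. Part 2 follows. The last statement was proved in Section 5.1. □

*Proof of Theorem 3.2.* Draw the patterns one at a time. While the rank is less than $n$, some nonzero $v$ is orthogonal to all columns drawn so far. By Theorem 3.1, the next pattern raises the rank with conditional probability at least $c/n$.

The probability of failure is therefore at most $\Pr[\operatorname{Bin}(P',c/n)<n]$. By (2), this binomial has mean $\mu\ge2n+8\log(1/\delta)$. Chernoff's inequality bounds the probability by $e^{-\mu/8}\le\delta$.

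If the rank is $n$, then $\bar X'W=Y$ is solvable for every $Y$. Chambers are open cones, so a suitable $\tau$ exists, and
$$\big(X(w_{j,k}+\tau h_j)\big)_+-\big(\tau Xh_j\big)_+=D_jXw_{j,k}.$$
The network thus outputs $Y$ on the training set. It maps the classes to $0,e_1,\dots,e_{K-1}$, which is optimal. □

*Proof of Corollary 3.3.* Non-empty open activation regions correspond bijectively to $P'$-tuples of chambers. On each region, the Jacobian is $\bar X'$ with its blocks multiplied by the nonzero output weights. Theorem 3.2 gives the rank statement. At a critical point, the residual is orthogonal to every column of the Jacobian, so it is zero. □

### A.4. Proofs for Section 4

**Lemma A.6.** *For every $a\in\mathbb R^n$,*
$$\sum_T(a^TT)^2=2\sum_{B\text{ NBC}}\|a/B\|^2.$$
*For every $i$, exactly $P/2$ NBC sets satisfy $x_i\notin\operatorname{span}(B)$.*

*Proof.* Fix $i,j$, possibly equal. For $\sigma,\sigma'\in\{\pm1\}$, apply Fact A.1 to the set $\{h:\sigma x_i^Th>0,\ \sigma'x_j^Th>0\}$. Adding the four counts with weights $\sigma\sigma'$ gives $\sum_TT_iT_j$. Each NBC set $B$ contributes as follows.

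- If $x_i$ or $x_j$ lies in $\operatorname{span}(B)$, then $B^\perp$ meets none of the four sets, and the contribution is $0$.
- If they are independent modulo $\operatorname{span}(B)$, then $B^\perp$ meets all four, and the contribution is $0$.
- Otherwise, $x_i\equiv\gamma x_j$ with $\gamma\neq0$. Then $B^\perp$ meets two of the sets, and the contribution is $2\operatorname{sign}(\gamma)$.

Multiplying by $a_ia_j$ and summing gives the identity. The case $i=j$ gives the second statement. □

**Lemma A.7.** *Let $B\subseteq M$ be independent, let $\pi$ be a group of size $k$ modulo $B$, and put $\alpha=\max_{i\in\pi}|a_i|$ and $\ell=\lfloor\log_2k\rfloor$. Some $B'\subseteq B$ satisfies*
$$|B\setminus B'|\le\ell,\qquad\|a/B'\|_\infty\ge\alpha\,(2n)^{-\ell}.$$

*Proof.* We use induction on $k$. For $k=1$, take $B'=B$. Let $k\ge2$. For each $b\in B$, the set $\pi$ is a union of groups modulo $B\setminus b$. Call $i\in\pi$ *minor* if, for some $b$, its group modulo $B\setminus b$ has size at most $k/2$.

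At most one index is not minor. Indeed, two such indices $i\neq j$ would share a group modulo $B\setminus b$ for every $b$. There is a unique $\gamma$ with $x_i-\gamma x_j\in\operatorname{span}(B)$. This vector would lie in every $\operatorname{span}(B\setminus b)$, so it would be zero, contradicting non-parallelism.

If some minor index has $|a_i|\ge\alpha/(2n)$, apply the induction hypothesis to its smaller group. Otherwise, the maximum is attained at the one index that is not minor. The entry of $a/B$ at $\pi$ then has absolute value at least $\alpha-k\alpha/(2n)\ge\alpha/2$, and we take $B'=B$. □

*Proof of Theorem 4.1.* Put $C=P^{-1}\sum_TTT^T$. The sign vectors sum to zero, so
$$G/P=\tfrac14(\mathbf 1\mathbf 1^T+C)\circ XX^T\succeq\tfrac14\,C\circ XX^T.$$
The matrix $XX^T$ is positive semidefinite with unit diagonal. The Schur product theorem and Oppenheim's inequality (Horn & Johnson, 2013) give
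$$\lambda_{\min}(C\circ XX^T)\ge\lambda_{\min}(C),\qquad\det(C\circ XX^T)\ge\det C.$$

By Theorem 3.1, $n$ independent uniform sign vectors $T^{(1)},\dots,T^{(n)}$ of chambers are linearly independent with probability at least $(2c/n)^n$. Their determinant is an integer, so the Cauchy–Binet formula gives
$$n!\,\det C=\mathbb E\det[T^{(1)},\dots,T^{(n)}]^2\ge(2c/n)^n.$$
Since $n!\le n^n$, the first bound follows.

For the second, let $|a_i|=\|a\|_\infty$ and $\ell=\lfloor\log_2n\rfloor$. For each of the $P/2$ NBC sets $B$ with $x_i\notin\operatorname{span}(B)$, apply Lemma A.7 to the group of $i$. The resulting set $B'$ is NBC, and each $B'$ arises from at most $(2n)^\ell$ sets $B$. Lemma A.6 therefore gives
$$a^TCa\ge\frac{\|a\|_\infty^2}{(2n)^{3\ell}}\ge\frac{\|a\|^2}{n\,(2n)^{3\ell}}.$$
This proves the bound on the smallest eigenvalue. □
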